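# Selective Forecasters: How Much of a Gaussian Context Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster that observes one trajectory $Y_1,\dots,Y_n$ of an unknown stationary Gaussian process must learn the dependence and exploit it from the same data. How far this is possible, with an error that vanishes almost surely, has been open since the work of Györfi, Morvai and Yakowitz (1998) and Schäfer (2002). Published guarantees restrict either the length of the context or the decay of the memory. We determine the exact boundary for processes with summable covariances and positive spectral density. The conditional mean given the last $n-w_n$ observations can be learned throughout this class if and only if $w_n/(\log n\log\log n)\to\infty$. For the entire context, suppose that a window of length $p$ has excess risk at most $r(p)$. Then the minimax limiting error is exactly $\limsup_p\sqrt{r(p)\log\log p/2}$. With no assumption on $r$, the optimal number of large errors up to time $N$ is $o(\log N)$. All three results come from the mechanism behind selective induction heads, which aggregate evidence for each candidate lag and then select among the lags. Our forecasters perform this selection, and our lower bounds hide a lag in interleaved Markov chains.

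## 1 Introduction

Learning to predict from a single trajectory is one of the oldest forms of in-context learning. Cover (1975) asked whether the conditional law of the next observation can be tracked almost surely for every stationary ergodic binary process. Bailey (1976) and Ryabko (1988) showed that it cannot. For Gaussian processes the optimal forecast is linear, so there is much less to learn. Györfi, Morvai and Yakowitz (1998, Remark 2) recorded this case as open, and Györfi and Sancetta (2014) devoted an article to it.

**Forecasting with a growing context.** Schäfer (2002) approached the problem for short-memory processes in two steps. He first learned the conditional mean given a window that grows with $n$ but stays much shorter than $n$. He then imposed a polynomial decay condition, under which the rest of the context is negligible. Each step leaves a question. How long can the window be? And how fast must the memory decay for the entire context to be learnable? We settle both.

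**Lag selection as the bottleneck.** D'Angelo, Croce and Flammarion (2025) study interleaved Markov chains, in which each token depends on the token an unknown number of steps earlier. Their *selective induction head* scores the transitions at every candidate lag, averages the scores over the context, and copies from the best lag. Their set of lags is fixed. We let every lag up to $n$ be a candidate.

A heuristic calculation shows what changes. Take a lag $L$ with a small coefficient $c$. After $L+i$ observations, its log-likelihood ratio is about $ic^2/2$, and it needs about $\log L$ to stand out among the candidates. Meanwhile it adds $cY_1,\dots,cY_i$ to the successive optimal forecasts, and the largest of these terms is about $c\sqrt{2\log i}$. A lag with $c^2\approx1/\log\log L$ therefore causes errors of constant size, and it stays hidden for about $\log L\log\log L$ steps.

**A selective forecaster and matching limits.** We prove that this example is extremal for the whole short-memory class (Sec. 5). The window can contain all but the first $w_n$ observations exactly when $w_n\gg\log n\log\log n$. In particular, no rule is consistent for the entire context under every ergodic Gaussian law. The entire context becomes learnable exactly when the assumed bound on the excess risk of a window of length $p$ is $o(1/\log\log p)$. At this boundary we compute the minimax error, including its constant. We also find how often a forecaster must err when no decay rate is assumed.

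The proofs of three auxiliary lemmas are in Apps. A and B.

## 2 Related Work

Györfi, Morvai and Yakowitz (1998) distinguish forecasting from a fixed window and from the total past, and present impossibility results for general ergodic processes. Morvai and Weiss (2005) give positive results on finite alphabets. For Gaussian processes, optimal *time-averaged* squared error is attainable (Györfi and Lugosi, 2002; Biau et al., 2010), but such a guarantee does not control individual forecasts. The closest works are Schäfer (2002) and Györfi and Sancetta (2014), which give sufficient conditions for almost sure convergence without a matching converse. Classical autoregressive fitting uses orders much smaller than the sample size (Berk, 1974; An, Chen and Hannan, 1982). McMurry and Politis (2015) use the entire sample and obtain convergence in probability. Xiao and Wu (2012) threshold sample autocovariances and bound the error in operator norm. We combine such thresholding with the shrinkage property of soft thresholds (Donoho, 1995). Interleaved chains were studied by Batu, Guha and Kannan (2004), lag selection in high-order chains by Ost and Takahashi (2023), and cumulative regret with infinitely many lags by Aggarwal (2026). Our lower bounds proceed in stages, as Ryabko's does. Each stage uses a step of the Levinson–Durbin recursion and the pigeonhole and change-of-measure argument of quickest change detection (Lorden, 1971; Lai, 1998).

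## 3 (Short-Memory) Gaussian Models

**Gaussian processes.** Let $(Y_n)_{n\in\mathbb Z}$ be a centered stationary Gaussian process with law $P$, covariances $\gamma(h)=\mathbb E[Y_0Y_h]$ and spectral density $f(\theta)=\sum_h\gamma(h)e^{ih\theta}$. The *short-memory class* $\mathcal G$ consists of the laws with
$$\Lambda:=\sum_{h\in\mathbb Z}|\gamma(h)|<\infty,\qquad \lambda:=\min_\theta f(\theta)>0 .$$
These processes are ergodic. The class contains every process with absolutely summable Wold coefficients whose transfer function has no zero on the unit circle. The matrices $\Gamma_p=(\gamma(i-j))_{i,j\le p}$ have their eigenvalues in $[\lambda,\Lambda]$.

**Memory.** The optimal forecast from a window of length $p$ is
$$\mu_{n,p}=\mathbb E[Y_{n+1}\mid Y_{n-p+1},\dots,Y_n]=(Y_n,\dots,Y_{n-p+1})\,\Gamma_p^{-1}\,(\gamma(1),\dots,\gamma(p))^\top. \tag{1}$$
We write $\mu_n=\mu_{n,n}$. The risk $\sigma_p^2=\mathbb E(Y_{n+1}-\mu_{n,p})^2$ decreases to a limit $\sigma_\infty^2$, and $\delta(p)=\sigma_p^2-\sigma_\infty^2$ is the *excess risk* of the window. By orthogonality,
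$$\mu_{n,p'}-\mu_{n,p}\sim\mathcal N\big(0,\delta(p)-\delta(p')\big)\qquad(p\le p'). \tag{2}$$

**Autoregressions.** An autoregression of order $q$ has $f(\theta)=s^2/|A(e^{i\theta})|^2$, where $s>0$ and the real polynomial $A(z)=1-\sum_{j=1}^qa_jz^j$ has no zero in the closed unit disc. It belongs to $\mathcal G$. Given the past, $Y_{n+1}$ has law $\mathcal N(\bar\mu_n,s^2)$, where $\bar\mu_n=\sum_ja_jY_{n+1-j}$.

**Conventions.** We put $\ell_n=\log\log n$. All formulas and series concern sufficiently large $n$, and earlier forecasts may be set to zero. Constants $C$ may depend on $P$. A deterministic set $B\subseteq\mathbb N$ is *thin* if $\sum_{n\in B}(\log n)^{-a}<\infty$ for some $a$. For a thin set,
$$\sum_{n\in B}e^{-\omega_n\ell_n}<\infty\quad\text{whenever }\omega_n\to\infty\text{ along }B. \tag{3}$$

## 4 Interleaved Chains and Long-Context Forecasting

**Interleaved Gaussian chains.** Let $\xi_n$ be independent standard normal variables. The recursion
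$$Y_{n+1}=cY_{n+1-L}+\sqrt{1-c^2}\,\xi_{n+1}$$
interleaves $L$ independent copies of one Markov chain. Its first $L$ observations are exactly white noise. This is our running example.

A lag can be inserted in the same way into any autoregression $P$ with parameters $(q,A,s^2)$. For $L>q$ and $0<c<1$, let $P^{L,c}$ have polynomial and innovation variance
$$A'(z)=A(z)-cz^LA(1/z),\qquad s'^2=(1-c^2)s^2 .$$
Define the backward residuals $b_i=Y_i-\sum_{j=1}^qa_jY_{i+j}$.

**Lemma 1.** *The law $P^{L,c}$ is an autoregression of order $L$. Let $\gamma'$ denote its covariances.*

*(a) We have $\gamma'(h)=\gamma(h)$ for $|h|<L$. Under $P^{L,c}$, the forecast $\mu_{n,p}$ equals $\bar\mu_n$ if $q\le p<L$, and $\bar\mu_n+cb_{n+1-L}$ if $p\ge L$.*

*(b) If $m+q\le L$, then $b_1,\dots,b_m$ are independent $\mathcal N(0,s^2)$ variables under both laws. The likelihood ratio of $P^{L,c}$ to $P$ on $(Y_1,\dots,Y_{L+m})$ has second moment $(1-c^2)^{-m}$ under $P$.*

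*(c) As $c\to0$, we have $\sum_h|\gamma'(h)-\gamma(h)|\to0$ uniformly in $L$.*

**Task.** A *rule* is a sequence of measurable functions $g_n=g_n(Y_1,\dots,Y_n)$. A *deficit* is a nondecreasing integer sequence $0\le w_n\le n$ such that $n-w_n\to\infty$. A rule is *consistent for the deficit $w$* under $P$ if
$$g_n-\mu_{n,\,n-w_n}\longrightarrow0\qquad P\text{-almost surely}.$$
The rule sees all $n$ observations, and only its target omits the first $w_n$. The case $w\equiv0$ is the problem of Györfi and Sancetta, and there we simply say *consistent*.

## 5 How Much of the Context Can Be Learned?

Our main result identifies the learnable windows.

**Proposition 1.** *Let $w$ be a deficit. There is a rule that is consistent for $w$ under every $P\in\mathcal G$ if and only if*
$$\frac{w_n}{\log n\,\log\log n}\longrightarrow\infty .$$

The rule needs no knowledge of $\lambda$, of $\Lambda$, or of any decay rate. The proposition also locates the difficulty of using the entire context: it comes from the first few observations. A bound on the excess risk limits their influence, and the next result measures that influence exactly.

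**Proposition 2.** *Let $r$ be positive and nonincreasing, and put*
$$\mathcal G(r)=\{P\in\mathcal G:\delta(p)\le r(p)\text{ for all }p\ge0\},\qquad\kappa=\limsup_{p\to\infty}\sqrt{r(p)\log\log p}\in[0,\infty].$$

*(a) Some rule has $\limsup_n|g_n-\mu_n|\le\kappa/\sqrt2$ almost surely under every $P\in\mathcal G(r)$. Every rule has $\limsup_n|g_n-\mu_n|\ge\kappa/\sqrt2$ almost surely under some $P\in\mathcal G(r)$.*

*(b) Among rules that are consistent under every finite-order autoregression, both statements hold with $\sqrt2\,\kappa$ in place of $\kappa/\sqrt2$. One rule attains this bound for all $r$.*

Thus $\mathcal G(r)$ admits a consistent rule exactly when $r(p)=o(1/\log\log p)$. Without such a bound, errors are unavoidable but can be very rare. Let $M_N(\varepsilon)=\#\{n\le N:|g_n-\mu_n|>\varepsilon\}$.

**Proposition 3.** *Some rule has $M_N(\varepsilon)=o(\log N)$ almost surely for every $P\in\mathcal G$ and $\varepsilon>0$. Conversely, fix any rule and any positive integers $K_N=o(\log N)$. There is $P\in\mathcal G$ such that, almost surely, for every $\varepsilon>0$ we have $M_N(\varepsilon)\ge K_N$ for infinitely many $N$.*

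Secs. 5.1 and 5.2 prove the two directions of Proposition 1. The other two proofs reuse their constructions.

### 5.1 Proof of Proposition 1: Construction of the Forecaster

Fix $P\in\mathcal G$.

**First step: extraction and aggregation of evidence.** In the running example, a transition from $Y_{i-L}$ to $Y_i$ has likelihood ratio $1+cY_{i-L}Y_i+O(c^2)$ against independence. We therefore score each transition by this product and average over the context:
$$S_{n,h}=\frac1{n-h}\sum_{i=h+1}^nY_{i-h}Y_i,\qquad0\le h<n .$$

**Lemma 2.** *Let $w\ge1$, and let $u$ be a deterministic vector supported on the lags $0\le h\le n-w$. For every $x>0$, with probability at least $1-2e^{-x}$,*
$$\Big|\sum_hu_h\big(S_{n,h}-\gamma(h)\big)\Big|\le2\Lambda\Big(\|u\|_2\sqrt{x/w}+\|u\|_1\,x/w\Big).$$

For a confidence level $x$, put $z_{n,h}=(x+2\log(n-h))/(n-h)$. Lemma 2 and a union bound show that, with probability at least $1-4e^{-x}$,
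$$|S_{n,h}-\gamma(h)|\le2\Lambda\big(\sqrt{z_{n,h}}+z_{n,h}\big)\quad\text{for all }0\le h<n. \tag{4}$$

To estimate the scale, set $\hat\Lambda_n=2\sum_{|h|\le n^{1/4}}|S_{n,|h|}|$. With $x=2\log n$, Eq. (4) holds eventually almost surely, and each term of this sum then has error $O(\sqrt{\log n/n})$. Hence $\hat\Lambda_n\to2\Lambda$, and eventually almost surely
$$\Lambda\le\hat\Lambda_n\le3\Lambda. \tag{5}$$

**Second step: lag selection.** A lag is kept only when its score exceeds a threshold that reflects how many transitions support it:
$$\hat\gamma_n(h)=\operatorname{sign}(S_{n,h})\big(|S_{n,h}|-t_{n,h}\big)_+,\qquad t_{n,h}=2\hat\Lambda_n\big(\sqrt{z_{n,h}}+z_{n,h}\big).$$
We also set $\hat\gamma_n(n)=0$ and $z_{n,n}=\infty$.

If $|S_{n,h}-\gamma(h)|\le t_{n,h}$, then $\hat\gamma_n(h)$ lies between $0$ and $\gamma(h)$, and within $2t_{n,h}$ of $\gamma(h)$. So (4) and (5) imply
$$|\hat\gamma_n(h)-\gamma(h)|\le\min\big\{|\gamma(h)|,\,24\Lambda\sqrt{z_{n,h}}\big\}\qquad(0\le h\le n). \tag{6}$$
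For $z_{n,h}\le1$ this uses $z\le\sqrt z$. Otherwise the minimum is $|\gamma(h)|$.

**Third step: prediction from the selected lags.** Let $\hat\mu_{n,p}$ be given by Eq. (1) with $\hat\gamma_n$ in place of $\gamma$, and by zero if the matrix is singular. Its coefficients depend on the observations that they multiply. The next lemma handles this dependence, using the fact that the right side of (6) is deterministic.

**Lemma 3.** *For every $\varepsilon>0$ there is $\eta=\eta(P,\varepsilon)>0$ with the following property. For all $p\le n$, every estimate $\hat\gamma_n$, and every deterministic $d\in[0,\infty)^{\{0,\dots,p\}}$ with $\|d\|_1\le\eta$,*
$$P\Big(|\hat\mu_{n,p}-\mu_{n,p}|>\varepsilon\ \text{ and }\ |\hat\gamma_n(h)-\gamma(h)|\le d(h)\text{ for all }0\le h\le p\Big)\le e^{-\eta/\|d\|_2^2}.$$

We use two confidence levels. The *cautious* forecast $\hat\mu^{\rm C}_{n,p}$ takes $x=2\log n$. The *eager* forecast $\hat\mu^{\rm E}_{n,p}$ takes $x=\ell_n^2$. In the running example, the eager forecast finds the lag much sooner, but we can guarantee its accuracy only on thin sets of times.

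For the cautious forecast, the right side of (6) is at most
$$d_n(h)=\min\Big\{|\gamma(h)|,\,48\Lambda\sqrt{\tfrac{\log n}{n-h}}\Big\}.$$
Define
$$D_{n,p}=\sum_{h=0}^pd_n(h)^2,\qquad B=\{n:D_{n,n}>(\log n)^{-2}\},\qquad W_n=\lceil\ell_n^4\log n\rceil .$$
For $h\le n-W_n$ we have $d_n(h)^2\le48\Lambda\ell_n^{-2}|\gamma(h)|$. Therefore
$$D_{n,n-W_n}\le C\ell_n^{-2}. \tag{7}$$

**Lemma 4.** *Let $p_n\le n$ be deterministic.*

*(a) We have $\sum_{n\in B}D_{n,n}^2/\log n<\infty$. In particular, $B$ is thin.*

*(b) Along any deterministic set of times on which $D_{n,p_n}\ell_n\to0$, we have $\hat\mu^{\rm C}_{n,p_n}-\mu_{n,p_n}\to0$ almost surely.*

*(c) If $p_n\le n-\ell_n^6$, then along any thin set we have $\hat\mu^{\rm E}_{n,p_n}-\mu_{n,p_n}\to0$ almost surely.*

*Proof.* (a) The lags $h\le n/2$ contribute $O(\sqrt{\log n/n})$ to $D_{n,n}$. Hence $D_{n,n}\le2V_n$ for large $n\in B$, where $V_n=\sum_{n/2<h\le n}d_n(h)^2$.

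Comparison with an integral gives $\sum_{i\ge1}\min\{\alpha,\beta/i^2\}\le2\sqrt{\alpha\beta}$. For $h\ge3$, it follows that
$$\sum_{h\le n<2h}\frac{d_n(h)^4}{\log n}\le\frac{\gamma(h)^4}{\log h}+\sum_{i\ge1}\min\Big\{\frac{\gamma(h)^4}{\log h},\frac{C\log h}{i^2}\Big\}\le C\gamma(h)^2 .$$
Minkowski's inequality now gives $(\sum_nV_n^2/\log n)^{1/2}\le C\sum_h|\gamma(h)|<\infty$. This proves the first claim, which implies $\sum_{n\in B}(\log n)^{-5}<\infty$.

(b) Let $\Omega_n$ be the event that (5) holds and that (4) holds with $x=2\log n$. It occurs eventually almost surely. Dominated convergence gives $\|d_n\|_1\to0$. By Lemma 3, for large $n$,
$$P\big(|\hat\mu^{\rm C}_{n,p_n}-\mu_{n,p_n}|>\varepsilon,\ \Omega_n\big)\le e^{-\eta/D_{n,p_n}}. \tag{8}$$
Outside $B$, the bound is at most $e^{-\eta\log^2n}$, which is summable. Over the times of the given set that lie in $B$, it is summable by (3). The Borel–Cantelli lemma proves the claim.

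(c) By (3), Eq. (4) with $x=\ell_n^2$ holds eventually almost surely along the thin set. For large $n$, the quantity $z_{n,h}$ decreases in $n-h$, so $z_{n,h}\le2\ell_n^{-4}$ for all $h\le p_n$. The right side of (6) is then at most $d(h)=\min\{|\gamma(h)|,C\ell_n^{-2}\}$. Here $\|d\|_1\to0$ and $\|d\|_2^2\le C\ell_n^{-2}$. Apply Lemma 3, Eq. (3) and Borel–Cantelli. ∎

**Output: choosing between the two forecasts.** Assume that $w_n/(\ell_n\log n)\to\infty$, and put $p_n=n-w_n$. By (7), the cautious forecast can be harmed only by the lags in
$$J_n=\{h:w_n\le n-h<W_n\}.$$
Several of these may matter jointly although none passes its own threshold. We therefore pool their evidence. Choose positive integers $k_n$ such that
$$k_n/\ell_n\to\infty,\qquad k_n\log n/w_n\to0,\qquad k_n\le\ell_n^2 .$$
For a vector $y$ indexed by lags, let $\|y\|_{(n)}$ be the largest Euclidean norm of at most $k_n$ of its coordinates in $J_n$. This is a seminorm, equal to zero if $J_n$ is empty.

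> The **selective forecaster** outputs $\hat\mu^{\rm E}_{n,p_n}$ if $\|S_{n,\cdot}\|_{(n)}>k_n^{-1/2}$, and $\hat\mu^{\rm C}_{n,p_n}$ otherwise.

We first bound the noise in this test. For each subset of $J_n$ of size $\min\{k_n,|J_n|\}$, take a $1/2$-net of its unit sphere with at most $5^{k_n}$ points. In total there are at most $(5W_n)^{k_n}\le n$ vectors $u$, each with $\|u\|_1\le\sqrt{k_n}$. Moreover, $\|y\|_{(n)}\le2\max_u|u^\top y|$. Lemma 2 with $x=3\log n$ and Borel–Cantelli give, eventually almost surely,
$$\sqrt{k_n}\,\|S_{n,\cdot}-\gamma\|_{(n)}\le4\Lambda\Big(\sqrt{\tfrac{3k_n\log n}{w_n}}+\tfrac{3k_n\log n}{w_n}\Big)\le\frac12 .$$
Consequently, the eager forecast is eventually used only on the first of the following deterministic sets, and the cautious forecast only on the second:
$$H^{\rm E}=\big\{n:\|\gamma\|_{(n)}\ge\tfrac12k_n^{-1/2}\big\},\qquad H^{\rm C}=\big\{n:\|\gamma\|_{(n)}\le2k_n^{-1/2}\big\}.$$

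If $n\in H^{\rm E}$, some $h\in J_n$ has $|\gamma(h)|\ge1/(2k_n)\ge\ell_n^{-2}/2$. Since $n-h\le\ell_n^4\log n$, we get $d_n(h)\ge\min\{1/2,48\Lambda\}\ell_n^{-2}$. Every large $n\in H^{\rm E}$ therefore lies in $B$. So $H^{\rm E}$ is thin, and Lemma 4(c) applies on it.

Now let $n\in H^{\rm C}$. Apart from the $k_n$ largest, the numbers $|\gamma(h)|$ with $h\in J_n$ are each at most $\Lambda/k_n$, so their squares sum to at most $\Lambda^2/k_n$. Together with (7), this gives
$$D_{n,p_n}\le\frac{4+\Lambda^2}{k_n}+C\ell_n^{-2}=o(1/\ell_n).$$
Lemma 4(b) therefore applies on $H^{\rm C}$. The selective forecaster is consistent for $w$. ∎

### 5.2 Proof of Proposition 1: Hiding a Lag

To follow a new lag, a rule must depart from the old optimal forecast. If it departs often, it errs before the new lag acts. If it departs rarely, it misses some lag. The following lemma makes this alternative precise.

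**Lemma 5.** *Fix a rule $g$, a deficit $w$, and an autoregression $P$ of order $q$ with innovation variance $s^2$. Put $p_n=n-w_n$, and let $n_0\ge1$ be such that $p_n\ge q$ for all $n\ge n_0$. Let $0<c<1$ and $u,v>0$. Let $K\ge1$, $m$ and $N$ be integers with $m>w_N$ and $N\ge2(m+q+n_0)$. Put*
$$\pi=\Pr\big(cs\,|\mathcal N(0,1)|>u+v\big),\qquad\chi=\sqrt{\frac{4Km}{N(1-c^2)^{m}}}+\Pr\big(\operatorname{Bin}(m-w_N,\pi)<K\big).$$
*There is a lag $L\in[N/2,N-m]$ such that, under $P^{L,c}$, at least one of the following holds with probability at least $1-\chi$:*

*(i) $|g_n-\mu_{n,p_n}|>u$ at $K$ or more times $n\in[n_0,L)$;*

*(ii) $|g_n-\mu_{n,p_n}|>v$ at $K$ or more times $n\in[L,N)$.*

*Event (i) has the same probability under $P$ and $P^{L,c}$.*

*Proof.* Call a time $n\ge n_0$ an *alarm* if $|g_n-\bar\mu_n|>u$. Consider the lags $L=\lceil N/2\rceil+km$ for $0\le k<\lfloor N/(2m)\rfloor$. There are at least $N/(4m)$ of them, and the intervals $I_L=[L,L+m)$ are disjoint.

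Let $E_L$ be the event that one of the first $K$ alarms lies in $I_L$. At most $K$ of these events occur, so some $L$ has $P(E_L)\le4Km/N$. The event $E_L$ depends only on $Y_1,\dots,Y_{L+m}$. By Lemma 1(b) and the Cauchy–Schwarz inequality,
$$P^{L,c}(E_L)\le\sqrt{(1-c^2)^{-m}\,4Km/N}.$$

By Lemma 1(a), event (i) says that at least $K$ alarms precede $L$, and it has the same probability under both laws. Suppose that neither (i) nor $E_L$ occurs. Then $I_L$ contains no alarm, since its first alarm would be among the first $K$.

For $w_N<i\le m$, the time $n=L-1+i$ lies in $I_L$ and has $p_n\ge L$. Its target is $\bar\mu_n+cb_i$, so the error is at least $c|b_i|-u$. By Lemma 1(b), the number of these $i$ with $c|b_i|>u+v$ has law $\operatorname{Bin}(m-w_N,\pi)$. If this number is at least $K$, then (ii) holds. ∎

**Inserting infinitely many lags.** Let $P_0$ be standard white noise and $N_0=1$. At stage $j\ge1$, apply Lemma 5 to $P_{j-1}$ with some $n_0\ge j$, a horizon $N_j>2N_{j-1}$ and a coefficient $c_j$. Let $P_j=P_{j-1}^{L_j,c_j}$, with covariances $\gamma_j$ and innovation variance $s_j^2$. We require
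$$\|\gamma_j-\gamma_{j-1}\|_1\le2^{-j-1},\qquad\chi\le2^{-j}. \tag{9}$$
By Lemma 1(c), the first requirement holds for all sufficiently small $c_j$, whichever lag is chosen.

All the spectral densities then lie in $[1/2,3/2]$, and so $s_j^2\ge1/2$. The covariances converge in $\ell^1$ to those of a law $P_\infty\in\mathcal G$. By Lemma 1(a), $P_\infty$ has the same covariances as $P_j$ at all lags below $L_{j+1}$, and $L_{j+1}>N_j$. Thus $P_\infty$ and $P_j$ have the same law and the same targets up to time $N_j$. By Borel–Cantelli, $P_\infty$-almost surely, (i) or (ii) holds at all but finitely many stages.

Under $P_\infty$ we also have $\sigma_p^2=s_j^2$ for $L_j\le p<L_{j+1}$, where $L_0=0$. Hence
$$\delta(p)=\sum_{j:\,L_j>p}c_j^2s_{j-1}^2 . \tag{10}$$

**Choice of parameters.** Suppose that, for some $0<\theta<\infty$, we have $w_N\le\theta\ell_N\log N$ for infinitely many $N$. At each stage take such an $N$, and set
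$$K=1,\qquad m=\lceil2\theta\ell_N\log N\rceil,\qquad c^2=\frac1{8\theta\ell_N},\qquad u=v=\frac1{8\sqrt\theta}.$$
As $N\to\infty$, we have $c\to0$ and $(1-c^2)^{-m}=N^{1/4+o(1)}$. Since $s^2\ge1/2$, we have $(u+v)/(cs)\le\sqrt{\ell_N}$, and therefore $\pi\ge(\log N)^{-1/2+o(1)}$. Also $m-w_N\ge\log N$. Hence $\chi\to0$, and (9) holds for large $N$. Under $P_\infty$,
$$\limsup_n|g_n-\mu_{n,n-w_n}|\ge\frac1{8\sqrt\theta}\quad\text{almost surely}.$$
This completes the proof of Proposition 1. ∎

### 5.3 Proof of Proposition 2: The Exact Error for the Entire Context

**The omitted observations.** For the upper bounds we may assume $\kappa<\infty$. Fix $P\in\mathcal G(r)$. Let $w_n$ be either $W_n$ or $W_n'=\lceil\ell_n^6\rceil$. By (2), the difference $\mu_n-\mu_{n,n-w_n}$ is centered Gaussian with variance $v_n=\delta(n-w_n)-\delta(n)$. We claim that
$$\sum_nv_n/w_n<\infty. \tag{11}$$
Indeed, $v_n$ is the sum of the nonnegative increments $\delta(k-1)-\delta(k)$ over $n-w_n<k\le n$. For large $k$, the $k$-th increment occurs only for $k\le n<2k$. It thus occurs for at most $w_{2k}$ values of $n$, each with $w_n\ge w_k\ge w_{2k}/2$. The increments are summable, which proves (11).

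Fix $\kappa_1>\kappa$ and $u>0$. Eventually $v_n\le\kappa_1^2/\ell_n\le u^2/2$. The function $v\mapsto v^{-1}e^{-u^2/(2v)}$ increases on $(0,u^2/2]$, so
$$P\big(|\mu_n-\mu_{n,n-w_n}|>u\big)\le2v_n\,\frac{\ell_n}{\kappa_1^2}\,(\log n)^{-u^2/(2\kappa_1^2)} .$$
For $w_n=W_n$, the right side is $O(v_n/w_n)$ whenever $u>\sqrt2\kappa_1$. For $w_n=W_n'$, it is $O(v_n/w_n)$ for every $u>0$. By (11) and Borel–Cantelli, almost surely,
$$\limsup_n|\mu_n-\mu_{n,n-W_n}|\le\sqrt2\,\kappa,\qquad\mu_n-\mu_{n,n-W_n'}\to0. \tag{12}$$

**The adaptive rule.** Let $g_n^{\rm C}=\hat\mu^{\rm C}_{n,n-W_n}$. By (7) and Lemma 4(b), $g_n^{\rm C}-\mu_{n,n-W_n}\to0$ almost surely. Hence (12) gives
$$\limsup_n|g^{\rm C}_n-\mu_n|\le\sqrt2\,\kappa .$$
This rule does not depend on $r$. Under a finite-order autoregression, $\delta$ vanishes eventually, so the rule is consistent. This proves the upper bound in (b).

**The minimax rule.** Let $g_n^{\rm E}=\hat\mu^{\rm E}_{n,n-W_n'}$, and let $\operatorname{clip}$ be the projection onto $[-\kappa/\sqrt2,\kappa/\sqrt2]$. Define
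$$g_n=g_n^{\rm C}+\operatorname{clip}\big(g_n^{\rm E}-g_n^{\rm C}\big).$$
The set $B'=\{n:\delta(n-W_n)-\delta(n)>(\log n)^{-2}\}$ is thin by (11).

Outside $B'$, Gaussian tails and Borel–Cantelli give $\mu_n-\mu_{n,n-W_n}\to0$. There $g_n^{\rm C}-\mu_n\to0$, so $|g_n-\mu_n|\le\kappa/\sqrt2+o(1)$.

Along $B'$, Lemma 4(c) and (12) give $g_n^{\rm E}-\mu_n\to0$. Since clipping is $1$-Lipschitz,
$$|g_n-\mu_n|=\big(|\mu_n-g_n^{\rm C}|-\kappa/\sqrt2\big)_++o(1)\le\kappa/\sqrt2+o(1).$$
This proves the upper bound in (a).

**Lower bounds.** Assume $\kappa>0$. Choose $0<\kappa_j<\kappa$ with $\kappa_j\to\kappa$, and put $\beta_j=j/(j+1)$. We use the construction of Sec. 5.2 with $w\equiv0$. At stage $j$, take $N$ with $r(N)\ell_N>\kappa_j^2$; arbitrarily large such $N$ exist. Set
$$K=1,\qquad m=\lceil\log N\rceil,\qquad c=\frac{\kappa_j}{s_{j-1}\sqrt{\ell_N}},\qquad u+v=\sqrt2\,\beta_j\kappa_j .$$
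As $N\to\infty$, we have $c\to0$, $(1-c^2)^{-m}=N^{o(1)}$ and $m\pi=(\log N)^{1-\beta_j^2+o(1)}\to\infty$. So (9) holds for large $N$.

We also maintain the strict inequalities
$$\sum_{i=k}^jc_i^2s_{i-1}^2<r(N_k)\qquad(1\le k\le j).$$
For $k=j$ this is our choice of $N$. For $k<j$ it follows by induction when $N$ is large, because the new term $\kappa_j^2/\ell_N$ tends to zero. Given $p$, let $k$ be the first index with $L_k>p$. Then (10) gives $\delta(p)\le r(N_k)\le r(p)$. Hence $P_\infty\in\mathcal G(r)$.

For (a), take $u=v$. These thresholds tend to $\kappa/\sqrt2$, which proves the bound.

For (b), take $v=\sqrt2\beta_j^2\kappa_j$, which leaves $u>0$. The rule is consistent under $P_{j-1}$. Before choosing $N$, we can therefore choose $n_0$ so large that, with $P_{j-1}$-probability at least $1-2^{-j}$, no error exceeds $u$ from time $n_0$ on. Event (i) then has probability at most $2^{-j}$. So (ii) holds at all but finitely many stages almost surely, and its thresholds tend to $\sqrt2\kappa$. ∎

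### 5.4 Proof of Proposition 3: The Number of Errors

**Upper bound.** Take $g_n=\hat\mu^{\rm C}_{n,n}$. Using (8), the inequality $e^{-\eta/D}\le2D^2/\eta^2$ and Lemma 4(a), we obtain
$$\sum_n\frac{P(|g_n-\mu_n|>\varepsilon,\ \Omega_n)}{\log n}\le C+\sum_{n\notin B}e^{-\eta\log^2n}+\frac2{\eta^2}\sum_{n\in B}\frac{D_{n,n}^2}{\log n}<\infty .$$
The events $\Omega_n$ hold eventually, so $\sum_n\mathbf 1\{|g_n-\mu_n|>\varepsilon\}/\log n<\infty$ almost surely. Kronecker's lemma gives $M_N(\varepsilon)=o(\log N)$.

**Lower bound.** Use the construction of Sec. 5.2 with $w\equiv0$. At stage $j$, fix $c\le1/2$ small enough for the first requirement in (9). Set $u=v=j$, $m=\lceil\log N\rceil$ and $K=K_N$. Now $\pi>0$ does not depend on $N$, while $K=o(m)$ and $(1-c^2)^{-m}=O(N^{0.3})$. Hence $\chi\to0$ as $N\to\infty$. Under $P_\infty$, almost surely, $M_{N_j}(j)\ge K_{N_j}$ for all large $j$. ∎

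### 5.5 Generalizations and special cases

**Autoregressive coefficients.** For $P\in\mathcal G$, the eigenvalue bounds allow us to write $\mathbb E[Y_1\mid Y_0,Y_{-1},\dots]=\sum_{j\ge1}a_jY_{1-j}$ with $a\in\ell^2$. The excess risk $\delta(p)$ is the squared distance from this variable to the span of $Y_0,\dots,Y_{1-p}$. Therefore
$$\lambda\sum_{j>p}a_j^2\le\delta(p)\le\Lambda\sum_{j>p}a_j^2 .$$
By Proposition 2, one rule is consistent under every $P\in\mathcal G$ with $\sum_{j>p}a_j^2=o(1/\log\log p)$. The same proposition shows that $o$ cannot be replaced by $O$.

**Known locations of the lags.** Let $(\rho_h)_{h\ge0}$ be any known summable sequence in $(0,1/e]$, not necessarily monotone. Then one rule is consistent under every $P\in\mathcal G$ with $\gamma(h)=O(\rho_h)$, however slowly $\delta$ decays.

To see this, use $\hat\mu_{n,n}$ with $x=\log(1/\rho_h)$ at lag $h$. The inequality in (4) fails at $(n,h)$ with probability at most $2\rho_h(n-h)^{-2}$. This is summable over all pairs, so (6) holds eventually almost surely. Its right side $d(h)$ satisfies $\|d\|_1\to0$. Since $\min\{\rho^2,z\}\le\rho^{3/2}z^{1/4}$, it also satisfies
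$$d(h)^2\le C\rho_h\,\zeta(n-h),\qquad\zeta(0)=1,\quad\zeta(i)=\Big(\frac{1+2\log i}{i}\Big)^{1/4}.$$
As $\zeta\in\ell^5$, Young's inequality shows that $\|d\|_2^2$, as a sequence in $n$, belongs to $\ell^5$. The bounds of Lemma 3 are therefore summable, and consistency follows.

**Randomized rules.** An independent random seed changes neither the likelihood ratio nor the pigeonhole step in Lemma 5. All lower bounds thus hold for randomized rules.

## 6 Discussion

**The role of selection.** The second case in Sec. 5.5 shows that slow decay alone does not prevent forecasting. The obstacle is uncertainty about which lags are active. Resolving it costs the factor $\log n$ in Proposition 1. The factor $\log\log n$ comes from the largest observation that a lag copies before it is found.

**The price of adaptation.** The minimax rule follows early evidence for a lag, but only up to the clipping level. This halves the worst error when the lag is real, and allows an error of the same size when it is not. Proposition 2(b) shows that the trade is unavoidable: for $0<\kappa<\infty$, every minimax rule is inconsistent under some finite-order autoregression.

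**Limitations.** The upper bounds need summable covariances and a positive spectral density, so they do not cover long memory. We have not computed the exact error for deficits of order $\log n\log\log n$. The results are asymptotic, and the thresholds are not tuned for practical sample sizes.

## 7 Conclusion

For short-memory Gaussian processes, we have determined which windows can be learned, which decay of the memory makes the entire context learnable, and how large and how frequent the errors must be otherwise. In each case the lower bound comes from inserting hidden lags, and it is matched by a forecaster that aggregates evidence lag by lag and then selects. It would be interesting to know which structures take the place of a hidden lag when the covariances are not summable.

---

**Organization of the Appendix.** App. A proves Lemma 1, on inserting a lag. App. B proves Lemmas 2 and 3, which control the scores and the resulting forecasts.

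## A Inserting a Lag into an Autoregression

*Proof of Lemma 1.* Put $\Theta(z)=z^LA(1/z)/A(z)$. This function is holomorphic near the closed unit disc, vanishes at zero, and has modulus one on the unit circle. By the maximum principle, $A'=A(1-c\Theta)$ has no zero in the closed disc. It has degree $L$ and satisfies $A'(0)=1$, so it defines an autoregression of order $L$. On the circle, the Poisson kernel expansion gives its spectral density as
$$f'=f\,\frac{1-c^2}{|1-c\Theta|^2}=f+\sum_{k\ge1}c^k\big(f\Theta^k+\overline{f\Theta^k}\big). \tag{13}$$

(a) On the circle, $f\Theta^k=s^2z^L\Theta^{k-1}/A^2$. The right side is holomorphic, with a zero of order at least $L$ at the origin. Hence $f'$ and $f$ have the same Fourier coefficients for $|h|<L$. For $p<L$, Eq. (1) uses only these coefficients, so it equals $\bar\mu_n$ when also $p\ge q$. For $p\ge L$, the forecast is read off from $A'$ and equals $\bar\mu_n+cb_{n+1-L}$.

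(b) Under $P$, the process $(b_i)$ has spectral density $|A|^2f=s^2$, so it is white noise. The variables $b_1,\dots,b_m$ are functions of $Y_1,\dots,Y_L$, whose joint law is the same under both processes.

Let $e_i=Y_{L+i}-\bar\mu_{L+i-1}$. Under $P$, the $e_i$ are independent $\mathcal N(0,s^2)$ variables, independent of $Y_1,\dots,Y_L$. Under $P^{L,c}$, the conditional law of $e_i$ given the past is $\mathcal N(cb_i,(1-c^2)s^2)$. The likelihood ratio is therefore
$$\prod_{i=1}^m\frac1{\sqrt{1-c^2}}\exp\Big(\frac{e_i^2}{2s^2}-\frac{(e_i-cb_i)^2}{2(1-c^2)s^2}\Big).$$
The factors are independent under $P$. Each is the density of a normal pair with correlation $c$ relative to an independent pair. By Mehler's expansion, its second moment is $\sum_{k\ge0}c^{2k}=(1-c^2)^{-1}$.

(c) Let $\|\cdot\|_{\mathcal W}$ denote the sum of the moduli of the Fourier coefficients, which is a submultiplicative norm. Then $\|\Theta\|_{\mathcal W}\le\beta:=\|A\|_{\mathcal W}\|1/A\|_{\mathcal W}<\infty$, and $\beta$ does not depend on $L$. For $c\beta<1$, Eq. (13) gives
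$$\|\gamma'-\gamma\|_1\le\frac{2\Lambda c\beta}{1-c\beta}.\qquad∎$$

## B Statistical Analysis of the Forecaster

**Concentration of the scores.**

*Proof of Lemma 2.* Write $\sum_hu_hS_{n,h}=Y^\top QY$, where $Y=(Y_1,\dots,Y_n)^\top$ and $Q$ is symmetric. Different lags occupy different diagonals, so $\|Q\|_F^2\le\|u\|_2^2/w$. Shift matrices have norm at most one, so $\|Q\|_{\rm op}\le\|u\|_1/w$.

The centered form has the law of $Z=\sum_i\alpha_i(\xi_i^2-1)$, where the $\alpha_i$ are the eigenvalues of $\Gamma_n^{1/2}Q\Gamma_n^{1/2}$. They satisfy $\|\alpha\|_2\le\Lambda\|Q\|_F$ and $\|\alpha\|_\infty\le\Lambda\|Q\|_{\rm op}$. For $|y|<1/2$ we have $-y-\frac12\log(1-2y)\le y^2/(1-2|y|)$. Hence
$$\log\mathbb Ee^{tZ}\le\frac{t^2\|\alpha\|_2^2}{1-2|t|\|\alpha\|_\infty}\qquad(2|t|\|\alpha\|_\infty<1).$$
As in Laurent and Massart (2000), Chernoff's bound yields $\Pr(|Z|>2\|\alpha\|_2\sqrt x+2\|\alpha\|_\infty x)\le2e^{-x}$. ∎

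**Stability of the prediction equations.** We need the classical bound (Baxter, 1963)
$$M:=\sup_p\|\Gamma_p^{-1}\|_{\infty\to\infty}<\infty. \tag{14}$$
For completeness, we prove it by the localization method of Sjöstrand (1995).

Choose an integer $T\ge1$ with $6\sum_h|\gamma(h)|\min\{1,|h|/T\}\le\lambda/2$, and let $\psi_k(i)=(1-|i-k|/T)_+$. Extend $y\in\mathbb R^p$ by zero to $\mathbb Z$, and put $\nu=\max_k\|\psi_ky\|_2\ge\|y\|_\infty$. For $1\le i\le p$,
$$\big(\Gamma_p(\psi_ky)\big)_i-\psi_k(i)(\Gamma_py)_i=\sum_h\gamma(h)\big((\psi_k-\psi_{k-h})y\big)_{i-h}.$$
We have $|\psi_k-\psi_{k-h}|\le\min\{1,|h|/T\}$. The indicator of the support of $\psi_k$ is at most $\psi_{k-T}+\psi_k+\psi_{k+T}$. Therefore
$$\|(\psi_k-\psi_{k-h})y\|_2\le6\nu\min\{1,|h|/T\}.$$
At a maximizing $k$, we obtain
$$\lambda\nu\le\|\Gamma_p(\psi_ky)\|_2\le\sqrt{2T}\,\|\Gamma_py\|_\infty+\lambda\nu/2 .$$
This proves (14), with $M\le2\sqrt{2T}/\lambda$.

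**From covariance errors to forecast errors.**

*Proof of Lemma 3.* Absolute values and inequalities of vectors and matrices are understood entrywise. Let $R=|\Gamma_p^{-1}|$ and $F=(d(|i-j|))_{i,j\le p}$. Both matrices are symmetric, with row sums at most $M$ and $2\|d\|_1$ respectively. These numbers therefore bound their operator norms on $\ell^1$ and $\ell^2$. Assume $\|d\|_1\le1/(4M)$, so that $RF$ has norm at most $1/2$ on both spaces.

Work on the event $|\hat\gamma_n-\gamma|\le d$. The estimated matrix is $\Gamma_p+E$ with $|E|\le F$, and it is invertible by a Neumann series. The estimated right-hand side has an error $e$ with $|e|\le d_+:=(d(1),\dots,d(p))^\top$. Let $\phi$ and $\hat\phi$ be the true and estimated coefficient vectors. Then
$$\Gamma_p(\hat\phi-\phi)=e-E\phi-E(\hat\phi-\phi).$$
Hence $|\hat\phi-\phi|\le R(d_++F|\phi|)+RF|\hat\phi-\phi|$. Iterating gives
$$|\hat\phi-\phi|\le U:=\sum_{k\ge0}(RF)^kR\,\big(d_++F|\phi|\big).$$

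The vector $U$ is deterministic. By (14), $\|\phi\|_1\le M\Lambda$. Young's inequality gives $\|F|\phi|\|_a\le2\|d\|_a\|\phi\|_1$ for $a=1,2$. Thus
$$\|U\|_a\le C_0\|d\|_a\quad(a=1,2),\qquad C_0=2M(1+2M\Lambda).$$

On our event,
$$|\hat\mu_{n,p}-\mu_{n,p}|\le Z:=\sum_{i=1}^pU_i|Y_{n+1-i}| .$$
Unconditionally, $\mathbb EZ\le\sqrt\Lambda\,C_0\|d\|_1$. Moreover, $Z$ is a Lipschitz function of a standard normal vector, with constant at most $\sqrt\Lambda\,C_0\|d\|_2$. Gaussian concentration states that an $a$-Lipschitz function of such a vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2a^2)}$. If $\sqrt\Lambda\,C_0\|d\|_1\le\varepsilon/2$, it follows that
$$P(Z>\varepsilon)\le\exp\Big(-\frac{\varepsilon^2}{8\Lambda C_0^2\|d\|_2^2}\Big).$$
The lemma holds with
$$\eta=\min\Big\{\frac1{4M},\ \frac{\varepsilon}{2\sqrt\Lambda\,C_0},\ \frac{\varepsilon^2}{8\Lambda C_0^2}\Big\}.\qquad∎$$
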